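# Approximating Optimal Equivalent Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well one can approximate the cheapest way to evaluate a given decision tree. An instance of this problem, EvalDT, is a tree with $N$ leaves and a weight for each test. The task is to compute the same function on every input while minimizing the worst-case weight of the tests performed. We show that the best ratio achievable in polynomial time is $\Theta(\log N)$ unless **P = NP**. With unit weights, the optimum is the least depth of an equivalent tree. There the best ratio is $\Theta(r)$ on trees of rank $r$, and the ratio $\log N/(\log\log N)^{1+\epsilon}$ is impossible unless **NP** has subexponential algorithms. We close with similar lower bounds for average path length.

## 1 Introduction

We study the problem of making a given decision tree cheaper to run. An instance of EvalDT is a binary decision tree $T$ with $N$ leaves, which computes a function $f:\{0,1\}^n\to\{0,1\}$, and a positive integer weight $w_i$ for testing each variable $x_i$. A tree is *equivalent* to $T$ if it computes $f$ on all $2^n$ inputs. Its *cost* is the largest total weight on a path from the root to a leaf. We write $D(f)$ for the least cost of an equivalent tree. With unit weights, $D(f)$ is the deterministic query complexity of $f$.

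A cheap tree might be too large to print. Following [9], we therefore accept a *strategy*: a deterministic polynomial-time procedure which, given the instance and the answers so far, names the next test or announces $f(x)$. It is an $\alpha$-approximation if it never pays more than $\alpha D(f)$. Lower bounds for strategies also apply to algorithms that print a tree.

Our main result is that the approximation threshold of EvalDT is $\Theta(\log N)$ unless **P = NP**. The upper bound is $2r$, where $r\le\log N$ is the rank of $T$. With unit weights, this dependence on the rank is still optimal up to a constant factor, so minimum depth has no constant-factor approximation. In terms of $N$ alone, our bounds for depth differ by a factor of $(\log\log N)^{1+\epsilon}$. We know of no earlier inapproximability result for EvalDT.

Adler and Heeringa [2] compare three decision tree problems and ask which features govern their approximability. In DT one identifies an item from a list, and they give a $(\ln n+1)$-approximation for total path length on $n$ items, even with weighted tests. In ConDT one fits labeled examples. In MinDT one is given a tree and seeks an equivalent tree with the fewest leaves. MinDT is NP-hard [29] and has no constant-factor approximation [27]. Adler and Heeringa rule out the ratio $2^{\log^\delta s}$ for every $\delta<1$, where $s$ is the optimum, unless **NP** has quasi-polynomial algorithms; see also [17]. EvalDT combines the input of MinDT with the weighted tests of DT. It turns out to be far easier than MinDT, so for equivalent trees the choice of measure matters.

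When the input is a list of items or examples, logarithmic hardness for path length follows quickly from set cover [8, 18]. Those reductions do not carry over, for two reasons. A small cover must now yield a cheap tree on every input, including inputs that encode nothing. The reduction must also write down a small, correct tree without knowing the cover. Exact computation of $D(f)$ from circuits and truth tables was studied by Loff and Milovanov [21], but those representations do not impose the second requirement. The XOR product used for MinDT is no help either. It adds path lengths and so leaves a gap unchanged, an obstacle noted in [2] for DT.

We instead let $m$ copies of a set cover gadget compete in a tournament. A small cover makes each match cheap, and only the finalist needs an expensive check. Without a small cover, every copy is expensive. This design descends from pointer functions [3, 14] and cheat sheets [1]. Tournaments, and pointers encoded by promise problems, also appear in recent separations between query models [5, 25, 28]. Our difficulty is the size of the tree. A direct use of pointers gives $m^{\Omega(m)}$ leaves for a gap of $m$, while a tight bound requires $2^{O(m)}$.

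For average cost, Deshpande, Hellerstein and Kletenik [9] give an $O(\log N)$-approximation under product distributions and list hardness among their open questions. We show that their ratio is optimal up to a constant factor even for the uniform distribution, unless **NP = RP**.

Section 2 gives the algorithm. Section 3 proves the lower bounds, first with weights and then without. Section 4 treats average path length, and Section 5 lists the remaining gaps. Logarithms are base two, and $[k]=\{1,\dots,k\}$.

## 2 Approximating EvalDT

The *rank* of a tree [12] is defined recursively. A leaf has rank 0. A node whose children have ranks $r_0\ne r_1$ has rank $\max(r_0,r_1)$, and a node whose children both have rank $r_0$ has rank $r_0+1$. Thus every internal node has a child of smaller rank, and a tree of rank $r$ has at least $2^r$ leaves. We assume that no path of $T$ tests a variable twice. Removing repeated tests increases neither size nor rank.

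The algorithm in Figure 1 combines the certificate argument of Blum and Impagliazzo [6] with the weight-reduction method of Bar-Yehuda and Even [4].

```
SHALLOW-LEAF(T)
1  e[i] ← w[i] for every variable i
2  while the leaves consistent with the answers carry both labels
3     Walk from the root to a leaf, following the answer at a tested
         variable and taking a child of smaller rank otherwise
4     Let P be the set of untested variables on this walk
5     Choose i in P with e[i] least, and set δ ← e[i]
6     e[j] ← e[j] − δ for every j in P
7     Test x[i]
8  return the common label
```
**Fig. 1.** A strategy for EvalDT.

**Theorem 1.** *If $T$ has rank $r$, then* SHALLOW-LEAF *returns $f(x)$ and pays at most $2r\,D(f)\le 2D(f)\log N$.*

*Proof.* The loop ends exactly when the answers determine $f$. Inside the loop $P$ is nonempty, since otherwise only one leaf would be consistent with the answers. The rank never rises along the walk and drops at each member of $P$, so $|P|\le r$. A variable is tested only after its whole weight has been subtracted. The algorithm therefore pays at most $r$ times the sum of the values $\delta$.

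Just before the last test, both values of $f$ are possible. Fix $b\in\{0,1\}$ and an input $y$ with $f(y)=b$ that is consistent with the answers at that time. Let $C$ be the set of variables that an optimal tree tests on $y$.

Consider an iteration whose walk ends at a leaf labeled $1-b$. The walk disagrees with $y$ on some variable of $C$, since every input that agrees with $y$ on $C$ has value $b$. Both the walk and $y$ respect the earlier answers, so that variable lies in $P$. The iteration thus lowers $\sum_{i\in C}e[i]$ by at least $\delta$. This sum starts at no more than $D(f)$ and stays nonnegative. Adding the two choices of $b$ gives $\sum\delta\le 2D(f)$. □

## 3 Approximating EvalDT is Hard

We reduce from set cover. An instance has a universe $U$, a family $\mathcal S$ of sets covering $U$, and a target $a\le|\mathcal S|$. We write $\tau$ for the size of a smallest cover. The instance is *padded* if $a\ge2$ and no element lies in more than $a$ sets. Taking $K\ge\max(2,|\mathcal S|)$ disjoint copies and multiplying $a$ by $K$ gives a padded instance with the same ratio $\tau/a$.

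**Fact 1 ([11, 26]).** *For some $\gamma>0$, it is NP-hard to distinguish $\tau\le a$ from $\tau>\gamma a\log(|U||\mathcal S|)$.*

By taking $K=|U||\mathcal S|$ copies and dividing $\gamma$ by 3, we may assume that these instances are padded and satisfy $a\ge(|U||\mathcal S|)^{1/3}$.

**Fact 2 ([20]).** *Given $k$, $\ell$ and $\eta>0$, one can construct in time polynomial in $k\ell/\eta$ a subset of $[k]^\ell$ that meets every product $A_1\times\dots\times A_\ell\subseteq[k]^\ell$ of density at least $\eta$.*

Fix a padded instance and a number $m=2^L\ge2$. We will build a function $F$ and an integer $h$ such that $D(F)=O(h)$ if $\tau\le a$, and $D(F)\ge mh$ if $\tau>ma$. All hidden constants are absolute. The variables of $F$ form $m$ *boxes* and $m-1$ matrices. A box may hold a *message*, which points to cells of the matrices.

### 3.1 Messages

For $1\le t\le L$, let $R_t=2^{\,t+\lfloor\min(t,L-t)/2\rfloor}$. Then

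$$2^t\le R_t\le2^{3t/2},\qquad R_t^2\le2^tm,\qquad \sum_tR_t<4m,\qquad \sum_t\frac{2^t}{R_t}\le8.\tag{1}$$

The third inequality follows from the second. The fourth holds because $\lfloor\min(t,L-t)/2\rfloor$ takes each value at most four times.

By Fact 2 there is a list $H_t$ of $2^{O(t)}$ points of $[R_t]^t$ that meets every product of density at least $2^{-t}$. We repeat points to make its length a power of two.

A message has $L$ parts. Part $t$ refers to an $R_t\times R_t$ matrix whose rows are divided into $\lceil R_t/t\rceil$ groups of at most $t$ rows. It consists of:

- a *row field*, which names a row $\rho_t$;
- a *column field* for each group, which names a point of $H_t$ and so assigns a column $c_t(i)$ to each row $i$ of the group.

Each field of part $t$ has $O(t)$ bits, and every setting of these bits is meaningful. Part $t$ has $O(R_t)$ bits, so a message has $O(m)$ bits by (1).

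### 3.2 Reduction from Set Cover to Boxes

Let $\lambda=\Theta(m+\log(|U||\mathcal S|))$ be a multiple of $m$, and put $h=ma\lambda$. We take $\lambda$ large enough that a message, or a number in $[h]$, fits in $\lambda$ bits. Note that $m^2$ divides $h$.

Use Fact 2 to construct $G\subseteq[\lambda]^{\mathcal S}$ meeting every product of density at least $1/|U|$. Let $d$ be the least positive integer with $a^d\ge|U||G|$, and fix a map from $[a]^d$ onto $U\times G$. We have $a^d=2^{O(\lambda)}$ and hence $d=O(\lambda)$.

A box has three kinds of variables. The first two kinds have weight 1.

- The *directory* has $h$ slots. Each slot has a flag bit, a register for a message, and $d$ blocks of $a$ bits. If each block contains exactly one 1, the positions of these ones name a pair $(u,\sigma)\in U\times G$.
- Each set $S\in\mathcal S$ has $\lambda$ slots. Each has a flag bit and a $\lambda$-bit register.
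- The *index* is a complete 4-ary tree of depth $L$. Each internal node has two bits that select a child. Each node at depth $t\ge1$ has a register for part $t$ of a message. Every variable at depth $t\ge0$ has weight $h/4^t$. The index *displays* the message formed by the registers on the selected path.

The box *holds* the message $\mu$ if the following conditions are met.

1. Exactly one directory flag is 1, say in slot $p$. That slot contains $\mu$ and names a pair $(u,\sigma)$.
2. For every $S\ni u$, slot $\sigma(S)$ is the only slot of $S$ whose flag is 1, and its register contains $p$.
3. The index displays $\mu$.

A box that holds no message is *empty*. In particular, the all-zero box is empty. A procedure *reads* a field if it returns the correct value whenever the box holds a message. It may return any value on an empty box.

**Lemma 1.**

*(a) A tree with cost $O(h)$ and $2^{O(\lambda)}$ leaves decides whether a box is empty and, if not, finds its message.*

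*(b) Any field of part $t$ can be read with $O(t)$ tests, all in the index.*

*(c) If $\tau\le a$, the whole message can be read at cost at most $4h/m$.*

*Proof.* (a) Scan the directory flags, rejecting at a second 1 or if there is no 1. In the flagged slot, test the message register and scan each block in the same way. Compare the at most $2a\lambda$ variables of condition 2 with their required values, rejecting at the first mismatch. Finally, test the $O(m)$ variables on the selected path of the index.

The index costs $O(h)\sum_{t\ge0}2^{3t/2}/4^t=O(h)$. The rest costs at most $h+\lambda+da+2a\lambda=O(h)$. The number of leaves is at most $(h+1)^2(a+1)^{2d}(2a\lambda+1)2^{O(m)}=2^{O(\lambda)}$.

(b) Follow the index to depth $t$ and test the bits of the field.

(c) Go through the sets $S$ of a cover of size at most $a$. Test the flags of $S$. If exactly one is 1, test its register. If the register contains some $p\in[h]$, test directory flag $p$. If that flag is 1, return the message in slot $p$ and stop. The cost is at most $a(2\lambda+1)+\lambda\le4h/m$.

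Suppose the box holds a message. Only the correct directory flag is 1, so no wrong message is returned. Some set of the cover contains $u$, so the correct slot is found. □

**Lemma 2.** *Suppose $\tau>ma$. Let $Q$ be a set of box variables of total weight less than $h$. For every message $\mu$, some assignment that is zero on $Q$ makes the box hold $\mu$.*

*Proof.* Call a slot or index node *touched* if it has a variable in $Q$. Some directory slot $p$ is untouched.

Let $y_S$ be the fraction of the slots of $S$ that are touched. Then $\sum_Sy_S<h/\lambda=ma$. Choose each set $S$ independently with probability $y_S$, and add one set for each element left uncovered. Taking expectations gives

$$ma+1\le\tau\le\sum_Sy_S+\sum_{u\in U}\prod_{S\ni u}(1-y_S).$$

Hence $\prod_{S\ni u}(1-y_S)\ge1/|U|$ for some $u$. By the choice of $G$, some $\sigma\in G$ selects an untouched slot of every $S\ni u$.

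A touched index node at depth $t$ accounts for weight at least $h/4^t$, and a uniformly random path to a leaf visits it with probability $4^{-t}$. Such a path visits fewer than one touched node in expectation, so some path is untouched.

Select that path and write $\mu$ along it. Fill directory slot $p$ and the slots $\sigma(S)$ for $S\ni u$ as conditions 1 and 2 require. Set all other variables to zero. □

### 3.3 Reduction from Boxes to EvalDT

Place $m$ boxes, on disjoint variables, at the leaves of a complete binary tree, which we call the *bracket*. Give each node $v$ of height $t\ge1$ an $R_t\times R_t$ matrix $M_v$ of new variables. Each cell has weight

$$\omega_t=2^th/R_t^2,$$

which is an integer by (1). The whole matrix has weight $2^th$.

A box *wins* if it holds a message and, at each ancestor $v$, of height $t$ say, this message satisfies the following:

- if the box is below the left child of $v$, then row $\rho_t$ of $M_v$ is all zero;
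- if the box is below the right child of $v$, then $M_v[i,c_t(i)]=1$ for every row $i$.

Define $F=1$ if and only if some box wins.

Two boxes can be compared in a *duel*. Let their lowest common ancestor $v$ have height $t$. Read a row $\rho$ from the row field in part $t$ of the left box. Read the column field of the right box that gives $c=c_t(\rho)$. Then test $M_v[\rho,c]$. If the answer is 1, the left box does not win, and we eliminate it. If the answer is 0, the right box does not win, and we eliminate that one. Both conclusions hold even when a box is empty. In particular, at most one box wins.

To *check* a box, apply Lemma 1(a) and then test the cells in its winning conditions. By (1), there are fewer than $4m$ such cells, and their weight is $\sum_tR_t\omega_t\le8h$.

We use duels in two different orders. One gives a small tree and the other gives a cheap one.

**Claim 1.** *A tree for $F$ with $2^{O(\lambda)}$ leaves can be constructed in time $2^{O(\lambda)}$. Each of its paths makes $O(m)$ tests of index and matrix variables.*

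*Proof.* Work up the bracket. At each node, hold a duel between the survivors of its two children, reading fields by Lemma 1(b). The total number of tests is $\sum_tO(t)\,m/2^t=O(m)$, so this stage has $2^{O(m)}$ outcomes. Then check the last survivor. □

**Claim 2.** *If $\tau\le a$, then $D(F)\le c_0h$ for an absolute constant $c_0$.*

*Proof.* Work down the bracket, starting at the root with all boxes surviving. While both children of the current node have survivors below them, hold a duel between one from each side, reading fields by Lemma 1(c). Then move to the child that still has survivors. On reaching a leaf, check its box.

There are $m-1$ duels, so reading costs at most $8h$. At most $2^t$ duels occur at height $t$, so their matrix tests cost at most $\sum_t2^t\omega_t\le\sum_tR_t\omega_t\le8h$. The final check costs $O(h)$. □

For the lower bound we use the following adversary. It answers 0 for every box variable. In each row of a matrix at height $t$, it answers 0 for the first $R_t/2$ cells tested and 1 for the rest.

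**Claim 3.** *If $\tau>ma$, then both values of $F$ remain possible against this adversary as long as the total weight tested is less than $mh$.*

*Proof.* Setting all boxes to zero gives $F=0$. It remains to produce a winner.

Call a box *blocked* if weight at least $h$ has been tested inside it, or if it lies below the left child of a node whose matrix has a revealed 1 in every row. If such a node has height $t$, then more than half of its matrix has been tested. This is weight more than $2^{t-1}h$, or $h$ for each box that the node blocks. Fewer than $m$ boxes are therefore blocked.

Take an unblocked box. We choose part $t$ of its message at its ancestor $v$ of height $t$. If the box is on the left, let $\rho_t$ be a row with no revealed 1, and set the untested cells of $M_v$ to 0. If it is on the right, set the untested cells of $M_v$ to 1. At least half of every row is then 1. So for each group of rows, some point of $H_t$ selects a 1 in every row of the group, and we use it as the column field.

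Choose the other fields arbitrarily. By Lemma 2 the box can be made to hold this message, and then it wins. □

Together the claims give the main result.

**Theorem 2.** *There is a constant $c>0$ such that EvalDT has no $(c\log N)$-approximation unless* **P = NP**.

*Proof.* Take a sufficiently large instance from Fact 1. Let $m$ be the largest power of two not exceeding $\gamma\log(|U||\mathcal S|)$. Then $\lambda=O(m)$, so Claim 1 gives, in polynomial time, a tree with $\log N=O(m)$. Choose $c$ so that $c\log N<m/c_0$.

Run the supposed strategy against the adversary. If $\tau\le a$, it pays less than $mh$ by Claim 2. If $\tau>ma$, it pays at least $mh$ by Claim 3. This separates the two cases in polynomial time. □

The gap is in $D(F)$ itself, so estimating the optimum within this ratio is also NP-hard.

### 3.4 Tests without Weights

Only index and matrix variables can have weight greater than 1. Replace each index or matrix variable, of weight $W\le h$ say, by the OR of $W$ new variables of weight 1. Call the resulting function $F'$.

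**Lemma 3.** *A tree for $F'$ with rank $O(m+d)$ and at most $2^{O(\lambda+m\log h)}$ leaves can be constructed in time $2^{O(\lambda+m\log h)}$. If $\tau\le a$, then $D(F')\le c_0h$. If $\tau>ma$, an efficient adversary forces $mh$ tests.*

*Proof.* Simulate a replaced variable by scanning its group until the first 1. This does not raise the cost in Claim 2. In the tree of Claim 1, each path has $O(m)$ scans, so each leaf becomes at most $h^{O(m)}$ leaves.

For the rank, declare one answer at each node to be the default. If every path has at most $k$ non-default answers, the rank is at most $k$, by induction on the tree. Let the default be the required value in the comparisons for condition 2, and 0 elsewhere. A path then has $O(m)$ non-default answers in the OR scans and the message register. It has at most 2 in the directory flags, $2d$ in the blocks, and 1 in the comparisons.

The new adversary answers 0 until the last variable of a group is tested, and then consults the old adversary. An unfinished group can take either value. After fewer than $mh$ tests, the old adversary has been asked about weight less than $mh$, so Claim 3 applies. □

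As in Theorem 2, a strategy for $F'$ with ratio below $m/c_0$ distinguishes $\tau\le a$ from $\tau>ma$.

**Theorem 3.** *There is a constant $c>0$ such that, for every sufficiently large fixed $r$, EvalDT with unit weights has no $cr$-approximation on trees of rank at most $r$ unless* **P = NP**.

*Proof.* Fix $m$ and use large instances from Fact 1. Their gap exceeds $m$. Since $a\ge(|U||\mathcal S|)^{1/3}$ and $|G|$ is polynomial in $|U||\mathcal S|$, the number $d$ is bounded by an absolute constant. Lemma 3 thus gives, in polynomial time, a tree of rank at most $c_1m$ for an absolute constant $c_1$. Take $m$ to be the largest power of two not exceeding $r/c_1$. □

To get a bound in terms of $N$, we need $\log h$ to be nearly as small as $\log m$. This calls for set cover instances with few sets, a regime studied by Nelson [24]. We obtain them by a variant of the reduction of Lund and Yannakakis [22], starting from the PCP of Dinur, Harsha and Kindler.

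**Fact 3 ([10]).** *There are constants $\beta>0$ and $\kappa\ge1$ and a polynomial-time reduction from 3SAT formulas of size $\nu$ to systems of $M=\nu^{O(1)}$ efficiently checkable constraints over an alphabet $\Sigma$ of size at most $\nu$. Each constraint reads at most $q=\lceil(\log\log\nu)^\kappa\rceil$ positions. A satisfiable formula gives a satisfiable system. Otherwise, no assignment satisfies more than a $\nu^{-\beta}$ fraction of the constraints.*

**Theorem 4.** *For every $\epsilon>0$, EvalDT with unit weights has no $\log N/(\log\log N)^{1+\epsilon}$-approximation unless* **NP** $\subseteq\mathrm{DTIME}(2^{n^{o(1)}})$.

*Proof.* Add dummy positions so that each constraint reads exactly $q$ distinct positions. Let $m$ be the largest power of two with $2(2m)^q<\nu^\beta$. Then $\log m=\Theta((\log\nu)/q)$.

Give a position that occurs in $k$ constraints $k$ *copies*. There are $a=qM$ copies in all. A *probe* is a constraint together with one copy of each of its positions. If the constraint and the copies are chosen uniformly, each copy belongs to the probe with probability $1/M$.

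Create a set for each pair of a copy and a symbol. Create an element for each probe and each choice of lists $\Lambda_1,\dots,\Lambda_q\subseteq\Sigma$, of total size at most $2qm$, whose product contains no satisfying tuple. The set $(z,s)$ covers this element if, for some $i$, $z$ is the $i$th copy of the probe and $s\notin\Lambda_i$.

A satisfying assignment gives a cover with one set per copy, so $\tau\le a$. In particular, we may reject the formula if some element lies in no set.

Conversely, suppose a cover has at most $ma$ sets. It assigns a list of symbols to each copy. The lists of a random probe have expected total size at most $qm$, so with probability at least $1/2$ their total size is at most $2qm$. In that event their product contains a satisfying tuple, since otherwise they would define an uncovered element. The product also has at most $(2m)^q$ tuples. Now give each position, independently, a random symbol from the list of a random copy, using any symbol if the list is empty. The expected fraction of satisfied constraints is at least $\frac12(2m)^{-q}>\nu^{-\beta}$. Thus an unsatisfiable formula has $\tau>ma$.

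Pad the instance by taking $|\mathcal S|$ disjoint copies. We then have $|\mathcal S|=\nu^{O(1)}$ and

$$|U|\le\nu^{O(1)}M^{q+1}(q|\Sigma|+1)^{2qm}.$$

So $\lambda=O(qm\log\nu)$ and $h=\nu^{O(1)}$. Lemma 3 gives a tree with

$$\log N=O(qm\log\nu)=O(q^2m\log m)\le m(\log m)^{1+o(1)}.$$

The ratio in the theorem is therefore $o(m)$, which suffices to decide the formula. Since $m=\nu^{o(1)}$, the whole procedure takes time $2^{\nu^{o(1)}}$. □

## 4 Lower Bounds under Average Path Length

Let $\Delta(f)$ be the least expected weight paid by a tree for $f$ on a uniformly random input. In this section an $\alpha$-approximation is a strategy with expected cost at most $\alpha\Delta(f)$. The ratio $O(\log N)$ is achievable [9]. With unit weights, the input tree itself achieves ratio $\log N$ for nonconstant $f$, because its expected depth is the entropy of the leaf reached.

Hardness is easier here, since rare inputs may be expensive. Take a set cover instance and an integer $b$. A *selector* is a group of weighted variables $z$ with a map $\phi$ from their assignments onto $U$, which remains onto after any variables of total weight at most $b$ are fixed. Give each set a block of $\ell$ variables of weight 1. Let $f=1$ if and only if every set containing $\phi(z)$ has an all-ones block.

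Choose the least $\ell$ with $2^\ell\ge aW$, where $W$ is the total weight of all variables. Testing $z$ and then the relevant blocks gives a tree with at most $2^{|z|}(\ell|\mathcal S|+1)$ leaves.

**Lemma 4.** *If $\tau\le a$, then $\Delta(f)\le2a+1$. If $\tau>b$, every tree for $f$ pays more than $b$ on every input.*

*Proof.* Scan each block of a smallest cover until its first 0. If every one has a 0, then $f=0$. Otherwise test everything. When $\tau\le a$, the expected cost is at most $2a+a2^{-\ell}W\le2a+1$.

Tests of total weight at most $b$ touch at most $b$ blocks. If $\tau>b$, some element $u$ has none of its blocks touched. We can still make $\phi(z)=u$ and then give $f$ either value. □

**Theorem 5.** *For some $c>0$, there is no $(c\log N)$-approximation for average cost unless* **NP = RP**.

*Proof.* Use Fact 1 with $b=\lfloor\gamma a\log(|U||\mathcal S|)\rfloor$. Let the selector have $\lceil\log|U|\rceil$ variables, each of weight $b+1$. The tree has polynomial size. If $\tau\le a$ and $c$ is small, the strategy has expected cost at most $b/2$. It then pays at most $b$ on at least half of all inputs. If $\tau>b$, it never does. □

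For unit weights we need a gap between very small covers. Such gaps were proved by Guruswami and Ren [15] and by Lin and Zheng [19]. We include a short proof of the form we need, using a hashing idea of Marx [23].

**Theorem 6.** *Under the Exponential Time Hypothesis, there is no $o(\log N/\log\log N)$-approximation for average path length with unit weights.*

*Proof.* Fix $k\ge2$, and take a graph with a large number $\nu$ of vertices. Put $a=\binom k2$ and $b=\lfloor\log\nu/\log\log\nu\rfloor\ge k$. By [13], there is an explicit family of $O(\nu)$ maps from the vertices to $[4b^2]$ such that on any $2b$ vertices one of them is injective.

Create a set $(i,j,x,y)$ for all $1\le i<j\le k$ and all ordered pairs $x,y$ of adjacent vertices. Its *signature* under a map $g$ is $(i,j,g(x),g(y))$. Call a collection of signatures *full* if, for some $s_1,\dots,s_k$, it contains $(i,j,s_i,s_j)$ for all $i<j$. Create an element $(g,Q)$ for each map $g$ and each collection $Q$ of at most $b$ signatures that is not full. A set covers $(g,Q)$ if its signature under $g$ is outside $Q$. There are $O(\nu)\,b^{O(b)}=\nu^{O(1)}$ elements.

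The $a$ sets of a $k$-clique have a full collection of signatures under every map, so they form a cover. In particular, we may reject the graph if some element lies in no set. Suppose there is no $k$-clique, and take at most $b$ sets. Choose $g$ injective on their vertices, and let $Q$ consist of their signatures. Then $Q$ is not full, and these sets miss $(g,Q)$. Hence $\tau>b$.

For the selector, take a generator matrix $A$ of a binary linear code with dimension $\lceil\log|U|\rceil$, distance greater than $b$, and length $O(\log|U|+b)$ [16]. Deleting $b$ columns leaves $A$ with full row rank. Thus $z\mapsto Az$, followed by any map onto $U$, is a selector with unit weights. The resulting tree has $N=\nu^{O(1)}$ leaves, with an exponent independent of $k$.

If there is a $k$-clique and $\nu$ is large, the supposed strategy makes at most $b$ tests on average, and hence on some input. Otherwise it always makes more than $b$. Trying all $2^b\le\nu$ sequences of answers tells us which case holds. This solves $k$-clique for every fixed $k$ in polynomial time with an exponent independent of $k$, contradicting the hypothesis [7]. □

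## 5 Open Problems and Discussion

With weighted tests, the threshold for evaluating a given tree is $\Theta(\log N)$ for both worst-case and average cost. With unit weights, the worst-case threshold is $\Theta(r)$ on trees of rank $r$.

Our bounds for unit weights are not tight as functions of $N$. For depth, the loss comes from Lemma 3, where each heavy test may multiply the size of the tree by $h$. Since $h\ge m$, better set cover instances alone cannot take that lemma past $\log N/\log\log N$. A gap of $\log\log N$ also remains for average path length. In both cases we do not know whether the algorithm or the lower bound should improve.

A second question concerns the value of the optimum. Theorem 1 gives a good strategy, but it does not say how to find an input on which that strategy is most expensive. Can $D(f)$ itself be estimated from $T$ within a factor of $O(\log N)$ in polynomial time?
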